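# Uncomputability of Bounded ε-Reach Sets and Executions of Two-Location Linear Hybrid Automata with Sliding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Mitra and Kumar showed that the reach set of a linear hybrid automaton from one initial state, under a time bound and a jump bound, can be approximated to any accuracy if its discrete transitions are deterministic and transversal. We show that no such algorithm exists once executions may slide along a switching surface in the sense of Filippov. Two locations, rational matrices and one switching hyperplane suffice. First, we construct a fixed automaton for which no algorithm, given a rational initial state, computes a bounded $\epsilon$-reach set with $\epsilon=1$, time bound $1$ and jump bound $2$. Second, with no jump bound, we construct a fixed automaton and a fixed rational initial state from which no execution on $[0,1]$ is computable. A differential equation with no computable solution can therefore be piecewise linear and specified by finitely many rational numbers. The dimensions of both automata are fixed but large.

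## I. Introduction

A linear hybrid automaton (LHA) follows a linear differential equation in each cell of a polyhedral partition. Its safety is usually verified by over-approximating the states that it reaches in bounded time. One would like the approximation error to be at most a prescribed $\epsilon$, and the computation to terminate.

Kim, Mitra and Kumar [1] identified this combination of guarantees as an open issue. They obtained it for executions whose discrete transitions are deterministic and transversal. Transversality fails, however, whenever the vector fields on both sides of a boundary point toward it, as in sliding mode control and dry friction. The standard continuation of the execution is then Filippov's sliding motion [2]. This paper shows that the guarantees of [1] cannot be extended to this setting, and that even a single execution may be impossible to compute.

### A. Related Work

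Several positive results go beyond [1]. Collins and Graça [3] showed that solution sets of effectively upper semicontinuous differential inclusions with compact convex values can be approximated from outside. No error bound is obtained in general, but a unique solution is computable. The method of $\delta$-reachability [4] terminates because it allows the model to be perturbed. If sliding is excluded and the number of transitions is bounded, the bounded reach set is definable from the exponential and sine functions on bounded intervals. Its approximation then reduces to a theory that is decidable under Schanuel's conjecture [5], [6].

On the negative side, reachability is undecidable for simple hybrid automata [7], [8], and remains so in bounded time [9], [10]. Those reductions spend discrete transitions on every step of a machine. They therefore do not apply under a jump bound.

The closest predecessors of our second theorem are the examples of Aberth [11] and of Pour-El and Richards [12], which are computable differential equations with no computable solution. Their right-hand sides are infinite constructions into which two recursively inseparable sets are written. Noncomputable solutions have also been found for linear differential-algebraic equations driven by a computable input signal [13]. We know of no earlier piecewise linear system with rational data that has no computable Filippov solution.

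We borrow several ideas. The amplification of a tiny signed quantity at a point of nonuniqueness comes from [11], [12]. The simulation of a machine in two alternating phases is due to Branicky [14], and its error correction by a sine function follows Graça, Campagnolo and Buescu [15]. We also use first-order averaging [16] and the classical lifting of polynomial dynamics to bilinear dynamics on monomials [17].

### B. Challenges and Contributions

There are three obstacles. (i) An arbitrarily long computation must take place in bounded time without discrete transitions. (ii) Sliding between two locations supplies only one scalar degree of freedom, which must drive all registers of the machine. (iii) To make every execution noncomputable, infinitely many computations must be forced to occur, including after a computation that never halts.

Our contributions, both for Filippov executions of automata with two locations and rational data, are the following.

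1. For one fixed automaton, no algorithm computes a bounded $\epsilon$-reach set from a given rational initial state, even with $\epsilon=1$, time bound $1$ and jump bound $2$ (Theorem 1).
2. For another fixed automaton and one rational initial state, with no jump bound, no execution on $[0,1]$ is computable. Its bounded $\epsilon$-reach sets cannot be computed as a function of $\epsilon$ (Theorem 2).

Neither result depends on a conjecture. The number of locations is optimal, since an automaton with one location is a linear differential equation.

Section II fixes the model. Section III constructs a sliding motion that runs a machine and proves Theorem 1. Section IV repeats that motion infinitely often and proves Theorem 2. Section V concludes.

## II. Preliminaries

All norms are $\ell_\infty$-norms. Let $\operatorname{Sgn}(a)=\{a/|a|\}$ for $a\ne0$, let $\operatorname{Sgn}(0)=[-1,1]$, and let $[a]_+=\max\{a,0\}$.

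**Definition 1.** A *rational two-location LHA* consists of rational square matrices $A_+,A_-$ and a nonzero rational vector $c$. Location $l_\pm$ has dynamics $\dot x=A_\pm x$ and invariant set $\{x:\pm\langle c,x\rangle\ge0\}$.

**Definition 2.** An *execution* is an absolutely continuous function $x$ such that, for some measurable $w$ and almost every $t$,
$$\dot x=\tfrac{1+w}{2}A_+x+\tfrac{1-w}{2}A_-x,\qquad w\in\operatorname{Sgn}\langle c,x\rangle .$$
It has *at most $N$ discrete transitions* if its time domain can be cut into at most $N+1$ intervals, in the interior of each of which $\langle c,x\rangle$ is always positive, always negative, or always zero.

Executions are the Filippov solutions. They exist from every initial state and extend to all positive times [2]. The model of [1] has a bounded state space. Our initial states and time horizons are bounded, so one may take a large box whose boundary is never met.

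**Definition 3.** The *bounded reach set* $\mathcal R_T(x_0)$ consists of the endpoints of executions from $x_0$ of duration at most $T$. Under a jump bound $N$, only executions with at most $N$ discrete transitions are used. A *bounded $\epsilon$-reach set* is a finite union of rational polytopes that contains $\mathcal R_T(x_0)$ and is within Hausdorff distance $\epsilon$ of it.

**Definition 4.** An execution on $[0,1]$ is *computable* if an algorithm, given rational $t\in[0,1]$ and $\epsilon>0$, returns a rational vector within $\epsilon$ of $x(t)$.

We fix disjoint recursively enumerable sets $E_+,E_-$ of positive integers that are *recursively inseparable*: no decidable set contains $E_+$ and is disjoint from $E_-$ [18].

The following lemma lets us work with a chain of integrators and a polynomial switching surface.

**Lemma 1.** *Let $\Sigma$ be a nonzero polynomial with rational coefficients, and consider*
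$$z^{(m)}=w,\qquad \dot\lambda=0,\qquad w\in\operatorname{Sgn}\Sigma(t,\lambda,z,\dots,z^{(m-1)}).\tag{1}$$
*Let $x$ be the vector of all monomials of degree at most $\max\{1,\deg\Sigma\}$ in the arguments of $\Sigma$. There is a rational two-location LHA whose executions, from any such vector of monomials, are exactly the monomial vectors of the corresponding solutions of* (1).

*Proof.* Differentiation does not raise the degree of a monomial. Hence $\dot x=(A+wB)x$ for rational matrices $A,B$, and $\Sigma=\langle c,x\rangle$ for a rational $c$. Put $A_\pm=A\pm B$. Every solution of (1) then gives an execution.

Conversely, take an execution with its function $w$, and integrate $z^{(m)}=w$ from the given initial data. The resulting monomial vector solves the same linear initial value problem $\dot x=(A+w(t)B)x$, so it equals the execution. In particular $w\in\operatorname{Sgn}\Sigma$. ∎

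## III. Bounded ε-Reachability with Two Discrete Transitions

We first simulate a machine by a polynomial vector field that tolerates exponentially decaying errors. We then reproduce this field in finite time with one input, and finally convert the answer of the machine into a choice of location.

### A. Robust Simulation of a Counter Machine

A continuous signal $\mu(s)\in[0,1]$ *announces* $k$ if $\mu\le1/4$ for $s\le(2k-1)\pi$ and $\mu\ge3/4$ for $s\ge2k\pi$, wherever it is defined.

**Lemma 2.** *There are integers $d,K\ge1$, a polynomial map $F:\mathbb R^d\times\mathbb R\to\mathbb R^d$ with rational coefficients, a point $W^0$ and a number $\eta>0$ with the following property. Suppose that, on an interval starting at $0$, the signal $\mu$ announces $k\in E_\pm$ and an absolutely continuous function $W$ satisfies*
$$\|W(0)-W^0\|\le\eta,\qquad \|dW/ds-F(W,\mu)\|\le\eta e^{-Ks}\quad\text{a.e.}$$
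*Then $\|W\|<4$. Moreover, for some $s_k\ge1$ depending only on $k$, the last coordinate $h$ of $W$ satisfies:*

*(i) $|h|<1/5$ for $s\le s_k$;*

*(ii) $\pm\,dh/ds\ge1/500$ at almost every $s\ge s_k$ with $\pm h\le2/3$.*

*In particular, $\pm h>-1/5$ throughout, and $\pm h\ge2/3$ for $s\ge s_k+500$.*

*Proof.* Take a deterministic counter machine [19] that reads one bit at each step. It counts the zeros before the first one, obtaining $k$, and then enters an absorbing state $q_\pm$ if and only if $k\in E_\pm$. Represent each control state by an additional counter with value $0$ or $1$. The counters representing $q_\pm$ have indices $\pm$.

The configurations obey $\kappa(j+1)=\kappa(j)+\Delta$, where $\Delta$ has entries in $\{-1,0,1\}$ and depends only on the bit read and on which counters are zero. Extend $\Delta$ to a Lipschitz function $\Delta(g,\mu)$ with entries in $[-1,1]$ as follows. Read $g_l\ge3/4$ as "counter $l$ is zero" and $g_l\le1/4$ as "counter $l$ is positive". Read $\mu\le1/4$ as the bit $0$ and $\mu\ge3/4$ as the bit $1$. Interpolate multilinearly in between. Consider
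$$\begin{aligned}
da_l/ds&=-10[\sin s]_+\sin a_l+\pi[-\sin s]_+\beta_l,\\
d\beta_l/ds&=10[\sin s]_+\big(\Delta_l(e^{-a},\mu)-\beta_l\big),
\end{aligned}\tag{2}$$
where $e^{-a}$ is taken coordinatewise.

Suppose that $\|a-2\pi\kappa(j)\|\le1/100$ and $\|\beta\|\le2$ at $s=2\pi j$. During the first half of the period, $\Delta$ has the correct constant value. Both $\tan(a_l/2)$ and $\beta_l-\Delta_l$ are multiplied by $e^{-20}$. During the second half, $\beta$ is constant and $a$ advances by $2\pi\beta$. The period therefore ends with $\|a-2\pi\kappa(j+1)\|\le1/200$ and $\|\beta\|\le3/2$.

The right side of (2) is globally Lipschitz in $(a,\beta)$. By Gronwall's inequality, there is $\eta_0>0$ such that additive disturbances bounded by $\eta_0$ change the solution by at most $1/200$ over one period. The argument then repeats in every period. Under such disturbances, $\|\beta\|\le3$, and during period $j$ the vector $a$ stays within $1/50$ of the segment from $2\pi\kappa(j)$ to $2\pi\kappa(j+1)$.

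Now let $W=(\chi,\alpha,g,\beta,h)$, where $\chi$ and each $\alpha_l$ are complex numbers, regarded as pairs of real coordinates. In the right sides of (2), replace $\sin s$, $\sin a_l$ and $e^{-a}$ by $\operatorname{Im}\chi$, $\operatorname{Im}\alpha_l$ and $g$. On $\{\|W\|\le4\}\times[0,1]$, approximate the resulting functions within $\eta_0/2$ by polynomials $v_l$ and $f_l$ with rational coefficients. Let $F$ be the field
$$\frac{d\chi}{ds}=i\chi,\quad \frac{d\alpha_l}{ds}=iv_l\alpha_l,\quad \frac{dg_l}{ds}=-v_lg_l,\quad \frac{d\beta_l}{ds}=f_l,\quad \frac{dh}{ds}=\frac{g_--g_+-h}{100}.$$
Let $W^0$ have $\chi=\alpha_l=1$, $g=e^{-2\pi\kappa(0)}$, $\beta=0$ and $h=0$. Choose $K\ge1+\max_l\sup|v_l|$, with the supremum taken on the same compact set.

Given $W$ as in the statement, put $a=2\pi\kappa(0)+\int_0^s v$. As long as $\|W\|\le4$, differentiation shows that
$$\chi e^{-is},\qquad \alpha_le^{-ia_l},\qquad g_le^{a_l}$$
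are all $1+O(\eta)$. For the last quantity this uses $e^{a_l}e^{-Ks}=O(e^{-s})$. Since $g$ is bounded, also $g-e^{-a}=O(\eta)$. For small $\eta$, the pair $(a,\beta)$ thus solves (2) with disturbances bounded by $\eta_0$. It follows that $0<g_l\le1.03$, $\|\beta\|\le3$ and $|h|\le2$. Hence $\|W\|$ never reaches $4$.

Finally, let $k\in E_+$, the other case being symmetric, and take $\eta\le10^{-4}$. Let $s_k$ be the end of the period in which $q_+$ is entered. Throughout, $0.97\le g_-\le1.03$. Before that period $g_+$ obeys the same bounds, so $|h|\le0.1$. During that period $h$ changes by less than $0.1$, which proves (i). Afterwards $g_+\le0.01$, so $dh/ds\ge(0.96-h)/100-\eta$, which proves (ii). ∎

### B. Simulation through a Single Input

Put $n=2d+2$, and fix even integers $L\ge K+8$ and $M\ge L+2K+1$. Time is now $\tau\in[-r_0,r_0]$, where the rational number $r_0>0$ will be small. A prime denotes $d/d\tau$. Put $r=-\tau$ and, for $\tau<0$, put $s=\log(r_0/r)$. Thus $s\to\infty$ as $\tau\uparrow0$. Constants in $O(\cdot)$ are independent of $r_0$, of $k$ and of the trajectory.

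Consider a scalar function $y(\tau)$ with $p=y^{(n)}$ Lipschitz. Write $\mathbf y=(y,\dots,y^{(n-1)})$, and define
$$X_j=y^{(j)}/r^{L+(n-j)(K+1)},\qquad 0\le j<n.$$
Then
$$dX/ds=r^{-K}\big(JX+b\,p/r^L\big)+GX,\tag{3}$$
where $J$ is the shift matrix of the integrator chain, $b$ is the last unit vector, and $G$ is a constant diagonal integer matrix. Choose a rational linear form $\ell$ such that the companion matrix $\Omega=J+b\ell$ has eigenvalues $\pm i,\pm2i,\dots,\pm(d+1)i$.

The input of the machine is supplied by a positive $C^1$ function $\lambda(\tau)$. We say that $\lambda$ *encodes* $k$ if, on $[-r_0,r_0]$,
$$|\lambda'|\le\lambda,\qquad |\log(r_0/\lambda)-c_k|\le\tfrac12,\qquad\text{where } c_k=2\pi k-\tfrac\pi2 .$$
Put $\mu=\lambda^2/(\lambda^2+\tau^2)$. If $\lambda$ encodes $k$, then $\mu$ announces $k$, because $1/(1+e^{\pi-1})<1/4$. Also $dμ/ds=2\mu(1-\mu)(1+r\lambda'/\lambda)$ is bounded by $1$.

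For a polynomial $V$ to be chosen, define the desired value of $p$ and the scaled deviation from it by
$$\bar p=r^L\big(\ell(X)+r^KV(X,\mu)\big),\qquad Y=(p-\bar p)/r^M .$$

**Lemma 3.** *There are polynomials $V(X,\mu)$ and $h(X,\mu,r)$ with rational coefficients, and a point $X^0$, such that the following holds for all small $r_0$. Suppose that $\lambda$ encodes $k\in E_\pm$ and that*
$$\|X-X^0\|\le r_0\quad\text{and}\quad |Y|\le\tfrac12\qquad\text{at }\tau=-r_0.\tag{4}$$
*Then, on every initial subinterval of $[-r_0,0)$ on which $|Y|\le2$, we have $X=O(1)$, and $h$ satisfies (i) and (ii) of Lemma 2.*

*Proof.* Choose linear forms $\zeta_1,\dots,\zeta_{d+1}$ with coefficients in $\mathbb Q(i)$ such that $\zeta_j(\Omega X)=ij\,\zeta_j(X)$ and $\zeta_j(b)=1$. The normalization is possible because $(\Omega,b)$ is controllable. These forms identify $\mathbb R^n$ with $\mathbb C^{d+1}$.

Give $\zeta_j$ weight $j$, its conjugate weight $-j$, and $\mu$ weight $0$. Differentiation along the field $\Omega X$ multiplies a monomial of weight $\nu$ by $i\nu$. Hence, if $\langle H\rangle$ denotes the part of weight zero of a polynomial $H$, then $H-\langle H\rangle$ is the derivative of a polynomial along $\Omega X$.

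Let $\gamma_j$ be the coefficient of $\zeta_j$ in $\zeta_j(GX)$. For $1\le j\le d$, define
$$I_0=|\zeta_1|^2,\qquad I_j=\zeta_{j+1}\bar\zeta_1^{\,j+1},\qquad I=(I_1,\dots,I_d),$$
$$V_1=-\gamma_1\zeta_1+K\zeta_1(1-I_0),\qquad V_{j+1}=-\gamma_{j+1}\zeta_{j+1}+\zeta_1^{j+1}F_j(\operatorname{Re}I,\mu).$$
Each $I_j$ has weight zero, and $V_j$ has weight $j$. Put $V=2\operatorname{Re}(V_1+\dots+V_{d+1})$. When $|Y|\le2$, equation (3) becomes
$$dX/ds=r^{-K}\Omega X+GX+bV+O(r^K).\tag{5}$$

Let $H_j$ be the derivative of $I_j$ along $GX+bV$. The part of weight $j$ of $\zeta_j(GX+bV)$ is $\gamma_j\zeta_j+V_j$. Therefore
$$\langle H_0\rangle=2KI_0(1-I_0),\qquad \langle H_j\rangle=I_0^{j+1}F_j(\operatorname{Re}I,\mu)+(j+1)K(1-I_0)I_j .$$
Choose polynomials $\Psi_j$, with coefficients in $\mathbb Q(i)$ and with $\Psi_0$ real, whose derivatives along $\Omega X$ are $H_j-\langle H_j\rangle$. Put $\tilde I_j=I_j-r^K\Psi_j$.

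Consider the compact set of $X$ defined by $4/5\le I_0\le2$ and $|I_j|\le5$. While $X$ is in this set, (5) and the bound on $d\mu/ds$ give
$$\tilde I_j-I_j=O(r^K),\qquad d\tilde I_j/ds=\langle H_j\rangle+O(r^K).$$
Note that $r^K\le r_0e^{-Ks}$.

Define $X^0$ by $\zeta_1=1$ and $\zeta_{j+1}=W^0_j$. The quantity $1-\tilde I_0$ starts at $O(r_0)$ and decays at rate $2K\tilde I_0\ge3K/2$, with forcing $O(r_0e^{-Ks})$. Hence $1-I_0=O(r_0e^{-Ks})$. It follows that $W=\operatorname{Re}(\tilde I_1,\dots,\tilde I_d)$ satisfies
$$W(0)=W^0+O(r_0),\qquad dW/ds=F(W,\mu)+O(r_0e^{-Ks}),$$
and that $\operatorname{Im}\tilde I_j=O(r_0)$.

For small $r_0$, Lemma 2 applies and gives $\|W\|<4$. Thus $X$ cannot reach the boundary of the compact set. Take $h=\operatorname{Re}\tilde I_d$. ∎

### C. Amplification of the Answer

Regard $Y^3-Y+h$ as a Laurent polynomial in $\tau$ whose coefficients are polynomials in $(\mathbf y,p,\mu)$. It is then defined for both signs of $\tau$. Choose an odd integer $q\ge L$ larger than the order of its pole at $\tau=0$, and put
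$$\sigma=Y^3-Y+h+\big(p/\tau^{L-2}\big)^q.\tag{6}$$

The sign of $\sigma$ will drive $p'$. While $h$ is small, the middle root of the cubic is attracting and holds $p$ near $\bar p$. This root disappears when the machine answers. The last term of (6) prevents a return.

**Lemma 4.** *The following holds for all small $r_0$. Suppose that $\lambda$ encodes $k\in E_\pm$, that (4) holds, and that almost everywhere on $[-r_0,r_0]$,*
$$|p'|\le2,\qquad p'\ge\tfrac12\ \text{ if }\sigma>\tfrac1{100},\qquad p'\le-\tfrac12\ \text{ if }\sigma<-\tfrac1{100}.\tag{7}$$
*Then:*

*(i) there is $\tau_1<0$ such that $-1/2\le\pm Y<2$ before $\tau_1$, $\pm Y(\tau_1)=2$, and $\pm\sigma>0$ at every nonzero $\tau\ge\tau_1$;*

*(ii) $\pm p\ge-r_0^2$ throughout, and $\pm p>\tau/2$ for $0\le\tau\le r_0$.*

*Proof.* We treat $k\in E_+$. For the other case, reverse the signs of $Y,h,p,\bar p$ and $\sigma$ in the argument.

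*Step 1: the computation.* As long as $\tau<0$ and $|Y|\le2$, Lemma 3 and (3) give $p,\bar p=O(r^L)$ and $\bar p'=O(r^{L-K-1})$. Hence
$$\sigma=Y^3-Y+h+O(r),\qquad Y'=r^{-M}\big(p'+O(r)\big).\tag{8}$$
At $Y=-1/2$ we have $\sigma\ge3/8-1/5-O(r)>1/100$. By (7) and (8), $Y$ cannot fall below $-1/2$.

Suppose that $Y<2$ for all $\tau<0$. Eventually $h\ge2/3$. Since $Y^3-Y>-2/5$ for $Y\ge-1/2$, we then have $p'\ge1/2$ on an interval ending at $0$. This contradicts $p=O(r^L)$. So $Y$ first reaches $2$ at some time $\tau_1=-r_1<0$.

*Step 2: the departure.* Consider the interval $[\tau_1,\tau_1+4r_1^{L-3}]$, on which $r_1/2\le r\le r_1$. Here $p=O(r^{L-3})$ because $|p'|\le2$. By (3), $X'=O(r^{-K-4})$ as long as $X$ is bounded. Thus $X$ changes by only $O(r^{L-K-7})=O(r)$ on this interval. Consequently
$$h\ge-\tfrac15-O(r),\qquad \bar p=O(r^L),\qquad \bar p'=O(r).$$
Whenever $Y\ge3/2$, we have $p\ge\bar p$, so the last term of (6) is at least $-O(r)$ and $\sigma>1$. Then $p'\ge1/2$, both $p-\bar p$ and $r^{-M}$ increase, and so does $Y$. Hence $Y\ge2$ and $p'\ge1/2$ on the whole interval. At its end,
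$$p\ge2r_1^{L-3}-O(r_1^L)>|\tau|^{L-3}.$$

*Step 3: no return.* By (4) and $|p'|\le2$, both $\mathbf y$ and $p$ are bounded by $1$ on $[-r_0,r_0]$. Therefore $Y^3-Y+h=O(|\tau|^{1-q})$. If $p>|\tau|^{L-3}$ and $\tau\ne0$, the last term of (6) exceeds $|\tau|^{-q}$, so $\sigma>1$ and $p'\ge1/2$. The function $|\tau|^{L-3}$ has slope less than $1/2$, so the inequality $p>|\tau|^{L-3}$ persists up to $r_0$.

This proves (i). Before $\tau_1$ we have $p=O(r_0^L)$. After $\tau_1$ we have $p'\ge1/2$, and $p(0)>0$. This proves (ii). ∎

### D. Determinism and the Number of Discrete Transitions

Let $D$ be the degree of $\sigma$ in $\mu$. Then
$$\Sigma=\tau^{(L-2)q}(\lambda^2+\tau^2)^D\,\sigma$$
is a polynomial in $(\tau,\lambda,\mathbf y,p)$ with rational coefficients. It has the sign of $\sigma$ when $\tau\ne0$, and it equals $\lambda^{2D}p^q$ when $\tau=0$. We study
$$p'=w\in\operatorname{Sgn}\Sigma,\qquad \lambda'=0.\tag{9}$$
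This system has the form (1), and its solutions satisfy (7).

**Lemma 5.** *Let $r_0$ be small, and let the constant $\lambda$ encode $k\in E_\pm$. From an initial state satisfying (4) with $Y=0$, the solution of (9) on $[-r_0,r_0]$ is unique and has at most two discrete transitions.*

*Proof.* By symmetry, let $k\in E_+$. Take any solution, and consider it first up to the time $\tau_1$ of Lemma 4. Let $\sigma_\pm$ be the derivative of $\sigma$ along the field with $w=\pm1$, and let $\sigma_{++}$ be its second derivative along the field with $w=1$.

Along either field, (3) gives $X'=O(r^{-K-1})$ and $X''=O(r^{-K-1-L})$. The same bounds hold for $h'$ and $h''$, and $h'$ does not depend on $w$. It follows that $\bar p''=O(r^{-K-1})$ and $Y''=O(r^{-M-K-1})$. Since $q\ge L$, the last term of (6) has first derivative $O(r)$ and second derivative $O(1)$. Hence
$$\sigma_\pm=(3Y^2-1)\,r^{-M}\big(\pm1+O(r)\big)+h'+O(r),$$
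$$\sigma_{++}=6Yr^{-2M}\big(1+O(r)\big)+O(r^{-M-K-1}).$$
These formulas yield three facts.

(a) If $-1/2\le Y\le1/3$, then $\sigma_+<0<\sigma_-$.

(b) If $\sigma=0$ and $1/3\le Y\le1/\sqrt3$, then $\sigma_->0$. If in addition $Y=1/\sqrt3$, then $\sigma_+>0$. Indeed, $h=Y-Y^3+O(r)$ lies in $(1/5,2/3)$, so Lemma 3 and the continuity of $h'$ give $h'\ge1/(500r)$.

(c) If $1/3\le Y\le2$, then $\sigma_{++}>0$.

Suppose that initially $\sigma\ne0$. By (8), $Y$ moves in the direction of the sign of $\sigma$, and $|Y|$ would reach $1/3$ while $s<1$. At that point $\sigma$ would have the opposite sign, since $|h|<1/5<8/27$. So in all cases the solution meets $\sigma=0$ with $|Y|<1/3$.

While $\sigma_+<0<\sigma_-$, the solution cannot leave $\sigma=0$. It follows the smooth sliding field given by
$$w=(\sigma_-+\sigma_+)/(\sigma_--\sigma_+),\tag{10}$$
and is therefore unique. Since $Y$ eventually reaches $2$, facts (a) and (b) show that this regime ends at a point with $\sigma_+=0<\sigma_-$ and $1/3<Y<1/\sqrt3$.

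Just after that point, $\sigma_->0$ prevents entry into $\sigma<0$. Almost everywhere, $w$ equals $1$ or is given by (10), so it is close to $1$. The derivative of $\sigma_+$ is then close to $\sigma_{++}>0$. Thus $\sigma_+$ becomes positive, and the solution must enter $\sigma>0$. There $w=1$ and $Y$ increases, so (c) keeps $\sigma$ increasing until $\tau_1$. By Lemma 4, $\Sigma>0$ from then on, including at $\tau=0$. Each of the three arcs is uniquely determined. ∎

The first main theorem follows.

**Theorem 1.** *There are a rational two-location LHA and a computable bounded sequence of rational initial states $x^k$ with the following property. For every $k\in E_\pm$, the execution from $x^k$ on $[0,1]$ is unique, has at most two discrete transitions, and its first coordinate satisfies*
$$\pm x_1(t)\ge-1\quad(0\le t\le1),\qquad \pm x_1(1)\ge4.$$
*Consequently, for this automaton, no algorithm that terminates on every $x^k$ can return either of the following:*

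*(i) a bounded $1$-reach set for $T=1$, under a given jump bound $N\ge2$ or under no jump bound;*

*(ii) a rational point within distance $1$ of $x(1)$ for some execution $x$ from $x^k$.*

*Proof.* Fix a rational $r_0\le1/8$ for which Lemmas 4 and 5 hold, and a rational $X$ within $r_0$ of $X^0$. Given $k$, compute a rational constant $\lambda$ that encodes $k$. Start (9) at $\tau=-r_0$ with these values and with $p=\bar p$. These initial data are rational, and they are bounded independently of $k$.

Apply Lemma 1. Rescale time by $\tau=r_0(2t-1)$, and replace the coordinate $p$ by $x_1=8p/r_0$. Lemmas 4 and 5 give the stated properties.

Suppose that an algorithm as in (i) exists. For $k\in E_+$, its output contains a point with $x_1\ge4$. For $k\in E_-$, its output lies in $\{x_1\le2\}$. Testing whether the output meets $\{x_1\ge3\}$ therefore separates $E_+$ from $E_-$, which is impossible. For an algorithm as in (ii), the sign of the first coordinate of its output gives the same contradiction. ∎

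**Remark 1.** A unique execution is computable [3]. If uniqueness of the execution from $x^k$ were decidable, we could compute the unique executions and again separate $E_+$ from $E_-$. So this determinism property is itself undecidable for the automaton of Theorem 1.

## IV. An Automaton with No Computable Execution

We now force one execution to run the machine on all large inputs. A run that does not halt may end at a point of nonuniqueness, and we make no attempt to describe what emerges from it. We use only the fact that each run is short, so that its effect can be erased before the next run.

### A. Infinitely Many Laps in Bounded Time

Put $m=n+2$ and consider $z^{(m)}=w$ for $0\le t<1$. For a large rational constant $U$, write
$$\theta=-40\log(1-t),\qquad z(t)=\frac{(1-t)^m}{40^mU}\,Z(\theta).$$
Let $Z_j=d^jZ/d\theta^j$ and $\mathbf Z=(Z_0,\dots,Z_{m-1})$. Then $\mathbf Z$ is an invertible linear function of $(z,\dots,z^{(m-1)})$ with coefficients in $\mathbb Q[1/(1-t)]$. Moreover,
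$$dZ_{m-1}/d\theta=Uw+(\text{a linear form in }\mathbf Z\text{ independent of }U).$$

Let $\Gamma$ be the closed curve traced by $\mathbf Z$ when $Z=\sin\theta$. Fix a small $\tau_*>0$ and a thin compact neighborhood $\mathcal T$ of $\Gamma$ in which:

- the polar angle of $(Z_1,Z_0)$ increases at a rate between $0.9$ and $1.1$;
- $|Z_2|\ge1/2$ wherever $|Z_1|\le2\tau_*$;
- $0.8\le|Z_1|^n\le1.2$ wherever $|Z_0|\le2\tau_*$.

Where $Z_1>0$, we use $\tau=Z_0$ as time, so that $d/d\tau=Z_1^{-1}d/d\theta$. Put
$$y=(Z_0^2+Z_1^2-1)/(2U).$$
For $j\ge1$, induction shows that $Uy^{(j)}$ equals $Z_{j+1}/Z_1^{j-1}$ plus a polynomial in $Z_0,\dots,Z_j,1/Z_1$. Hence $(\tau,\mathbf y,p)$, with $p=y^{(n)}$, are smooth coordinates on $\{Z_1>0\}$, in which $\Gamma$ is given by $\mathbf y=0$, $p=0$.

On the part of $\mathcal T$ with $Z_1>0$ and $|Z_0|\le2\tau_*$, we have $p'=w/Z_1^n+O(1/U)$. Fix $U$ so large that there
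$$|p'|\le2,\qquad \pm p'\ge\tfrac12\ \text{ when }w=\pm1.\tag{11}$$
We also take $U$ so large that, throughout $\mathcal T$, the derivative of
$$e_2=Z_{n+1}+Z_{n-1}$$
has the sign of $w$ when $w=\pm1$. Note that $e_2=0$ on $\Gamma$.

### B. Construction of the Switching Polynomial

The remaining constants are chosen in the order $r_0,\lambda_0,\eta_1,\eta_2$, each small in terms of those before it.

Choose $\mathbf y^*$ for which $X=X^0$ at $\tau=-r_0$, and let $p^*$ be the corresponding value of $\bar p$ when $\mu=0$. Both are $O(r_0)$. By continuity, there is a rational $\lambda_0\in(0,r_0)$ such that (4) holds whenever $0<\lambda\le\lambda_0$ and
$$Z_1>0,\qquad Z_0=-r_0,\qquad \|(\mathbf y,p)-(\mathbf y^*,p^*)\|<\lambda_0 .\tag{12}$$
We call a state satisfying (12) an *entry*. From now on $\lambda=\lambda_0(1-t)$.

To steer the state back to an entry, let $y^*(\tau)$ be the polynomial of degree at most $n$ whose derivatives at $-r_0$ are $(\mathbf y^*,p^*)$. Put $\delta=-r_0-\tau$. Let
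$$\mathcal E=\frac{d^n}{d\tau^n}+\sum_{j<n}a_j\,\delta^{j-n}\frac{d^j}{d\tau^j}$$
be the Euler operator whose kernel on $\delta>0$ is spanned by $\delta^{n+1},\dots,\delta^{2n}$. The constants $a_j$ depend only on $n$. The quantity $e_1=\mathcal E(y-y^*)$ is a continuous function of the state where $Z_1>0$ and $\delta>0$.

Define three pairwise disjoint compact subsets of $\mathcal T$:

- $\mathcal C_0$ consists of the points with $Z_1>0$ and $|Z_0|\le r_0$;
- $\mathcal C_1$ consists of the points with $Z_1>0$ and $-\tau_*\le Z_0\le-r_0-\eta_1$;
- $\mathcal C_2$ consists of the points with $|Z_0|\ge2r_0$ and $|Z_1|\ge r_0$, except those with $Z_1>0$ and $-\tau_*-r_0<Z_0<0$.

In the variables $(\lambda,\mathbf Z)$, the function $\sigma$ of (6) is rational, and its denominator is a product of powers of $Z_0$, $Z_1$ and $\lambda^2+Z_0^2$. It is therefore continuous on $[0,1]\times(\mathcal C_1\cup\mathcal C_2)$. By the Stone–Weierstrass theorem, there is a polynomial $\Theta(\lambda,\mathbf Z)$ with rational coefficients such that, for $0\le\lambda\le1$,
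$$|\Theta|\le\tfrac1{100}\ \text{ on }\mathcal C_0,\qquad |\sigma+\Theta+e_j|\le\eta_2\ \text{ on }\mathcal C_j\quad(j=1,2).$$

Multiply $\sigma+\Theta$ by sufficiently large even powers of $Z_0$, $Z_1$, $\lambda^2+Z_0^2$ and $1-t$. This gives a polynomial $\hat\Sigma(t,z,\dots,z^{(m-1)})$ with rational coefficients. Our system is
$$z^{(m)}=w\in\operatorname{Sgn}\hat\Sigma,\tag{13}$$
started at $t=0$ from an entry with rational $\mathbf Z$. Such an entry exists because (12) is open in the hyperplane $Z_0=-r_0$.

For $t<1$, the construction gives two properties. On $\mathcal C_0$, condition (7) holds, by (11). On $\mathcal C_j$ with $j=1,2$,
$$w=-\operatorname{sign}e_j\quad\text{whenever }|e_j|>\eta_2.\tag{14}$$

### C. Return to an Entry

**Lemma 6.** *The constants can be chosen so that every solution of (13) that is at an entry at some time $t<1$ stays in $\mathcal T$, makes one lap around it, and is again at an entry. The lap takes less than $8$ units of $\theta$.*

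*Proof.* All estimates are made while the solution is in $\mathcal T$. They show that it stays within $O(r_0)$ of $\Gamma$, so for small $r_0$ it cannot leave $\mathcal T$. The bound on the duration follows from the angular speed.

*Step 1: from the entry until $Z_0=-\tau_*$ with $Z_1>0$.* During this part of the lap, the solution is outside $\mathcal C_2$ only while it crosses a bounded number of strips of width $O(r_0)$ in $Z_0$ or $Z_1$. Each strip is crossed at speed at least $1/2$, so the total time outside $\mathcal C_2$ is $O(r_0)$.

Initially $e_2=O(r_0)$, and its derivative is bounded. By (14), $|e_2|$ decreases in $\mathcal C_2$ whenever it exceeds $\eta_2$. Hence $e_2=O(r_0)$ throughout. The function $Z$ solves the linear equation $Z_{n+1}=-Z_{n-1}+e_2$, and every translate of $\sin\theta$ solves the same equation with $e_2=0$. Gronwall's inequality keeps $\mathbf Z$ within $O(r_0)$ of $\Gamma$.

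*Step 2: $-\tau_*\le\tau\le-\tau_*/2$.* Put $\tilde y=y-y^*$, and write $[\![f]\!]=(f,f',\dots,f^{(n)})$. Initially $[\![\tilde y]\!]=O(r_0)$. Differentiating the definition of $e_1$ gives
$$e_1'=p'+\Lambda(\tau)[\![\tilde y]\!],\tag{15}$$
where the linear form $\Lambda$ is continuous for $\delta>0$.

On the present interval, $\Lambda$ and the coefficients of $\mathcal E$ are bounded independently of $r_0$. As long as $|e_1|\le|e_1(-\tau_*)|+r_0$, the equation $\mathcal E\tilde y=e_1$ gives $[\![\tilde y]\!]=O(r_0)$. The last term of (15) is then at most $1/4$ in absolute value. By (11) and (14), $|e_1|$ decreases at rate at least $1/4$ whenever it exceeds $\eta_2$. The assumed bound therefore persists, and $|e_1|\le\eta_2$ at $\tau=-\tau_*/2$.

*Step 3: $-\tau_*/2\le\tau\le-r_0-\eta_1$.* Let $\psi\in\ker\mathcal E$ agree with $\tilde y$ to order $n-1$ at $-\tau_*/2$. Its coefficients in the basis $\delta^{n+1},\dots,\delta^{2n}$ are $O(r_0)$. Hence
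$$[\![\psi]\!]=O(r_0\delta),\qquad \Lambda[\![\psi]\!]=-\psi^{(n+1)}=O(r_0).$$
As long as $|e_1|\le2\eta_2$, variation of constants bounds both $[\![\tilde y-\psi]\!]$ and $\Lambda[\![\tilde y-\psi]\!]$ by $C\eta_2$, where $C$ depends on $\eta_1$ but not on $\eta_2$. Choose $\eta_2$ so that $C\eta_2\le\eta_1$. The last term of (15) is again at most $1/4$ in absolute value, so $|e_1|\le\eta_2$ persists. At the end of this interval, $[\![\tilde y]\!]=O(\eta_1)$.

*Step 4: the remaining interval of length $\eta_1$.* Here $|\tilde y^{(n+1)}|=|p'|\le2$, so $[\![\tilde y]\!]=O(\eta_1)$ also at $\tau=-r_0$. For $\eta_1$ small compared with $\lambda_0$, this is (12). ∎

We can now prove the second main theorem.

**Theorem 2.** *There are a rational two-location LHA and a rational initial state $x_0$ such that, with no jump bound:*

*(i) no execution from $x_0$ on $[0,1]$ is computable;*

*(ii) no algorithm, given a rational $\epsilon>0$, returns a bounded $\epsilon$-reach set from $x_0$ for $T=1$.*

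*Proof.* Apply Lemma 1 to (13) and its initial state. The coordinates of the automaton include $t,z,\dots,z^{(m-1)}$, so $\lambda$, $\mathbf Z$ and $p$ are fixed rational functions of its state. Define the open sets
$$\mathcal O_k=\big\{\,t<1,\ \ |\log(r_0/\lambda)-c_k|<\tfrac14,\ \ Z_1>0,\ \ \tfrac{r_0}2<Z_0<r_0\,\big\}.$$
By Lemma 6, every execution makes laps for all $\theta\ge0$. For all $k$ beyond some $k_0$, the condition on $\lambda$ describes an interval of positive $\theta$ of length $20$, which contains a whole lap. Thus every execution meets $\mathcal O_k$ for $k\ge k_0$.

Consider any reachable state in $\mathcal O_k$. It lies on a passage through $\mathcal C_0$ that began at an entry. During this passage $|\lambda'|=\lambda/(40Z_1)\le\lambda$, so $\log\lambda$ varies by at most $2r_0<1/4$. Hence $\lambda$ encodes $k$. Conditions (4) and (7) hold, so Lemma 4 gives
$$k\in E_\pm\quad\Longrightarrow\quad \pm p>r_0/4\ \text{ on }\mathcal R_1(x_0)\cap\mathcal O_k.\tag{16}$$

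Suppose that (i) or (ii) fails. We can then enumerate closed rational balls, each of which meets $\mathcal R_1(x_0)$. If an execution is computable, take balls of radius $2\epsilon$ about its $\epsilon$-approximations at rational times. If bounded $\epsilon$-reach sets are computable, take balls of radius $2\epsilon$ about their rational points. In both cases, let $\epsilon$ range over the positive rationals. For every $k\ge k_0$, the enumeration contains a sequence of balls that shrinks to a point of $\mathcal O_k$.

Given $k\ge k_0$, search for an enumerated ball that is contained in $\mathcal O_k$ and on which either $p>-r_0/4$ everywhere or $p<r_0/4$ everywhere. These are strict inequalities between computable continuous functions on a compact ball, so they can be verified when true. The search therefore terminates.

By (16), the first alternative implies $k\notin E_-$, and the second implies $k\notin E_+$. Accept $k$ if the first alternative is the one found, and treat the finitely many $k<k_0$ by a table. This defines a decidable set that contains $E_+$ and is disjoint from $E_-$, a contradiction. ∎

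**Remark 2.** The proofs constrain every Filippov solution. Both theorems therefore remain valid for any semantics that selects a nonempty set of Filippov solutions on $[0,1]$ from each initial state.

**Remark 3.** Stability does not remove the obstruction. In Lemma 1, give $t$ weight $1$, $\lambda$ weight $0$ and $z^{(j)}$ weight $m-j$. Differentiation lowers the weight of each monomial, so $A_+$ and $A_-$ are simultaneously strictly triangular. The matrices $A_\pm-I$ thus have a common quadratic Lyapunov function. Their executions are $e^{-t}x(t)$, and so are still all noncomputable in the setting of Theor2.

## V. Conclusion

When sliding is allowed, bounded $\epsilon$-reach sets cannot be computed with a termination guarantee, even for two locations, one hyperplane and two discrete transitions. Without a jump bound, a rational two-location automaton may have no computable execution on a bounded time interval. Some restriction, such as the transversality condition of [1] or uniqueness of the Filippov solution, is therefore unavoidable both for verification and for simulation with error bounds.

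Our automata have very large dimension, and we have not claimed that their behavior survives perturbation of the matrices. It would be useful to know the smallest dimension in which either phenomenon occurs.
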